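\documentclass[sigconf,nonacm]{acmart}
\usepackage{booktabs,amsmath,amsthm}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Li}{\mathrm{Li}_2}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{Fitting Click Models: Global Convergence of EM for the User Browsing Model and the Limits of Efficient Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recommender systems correct for position bias with a click model that is fitted to a log, usually by the EM algorithm. The log does not record which items were seen, so the likelihood is not concave in the model's probabilities, and the general theory of EM does not promise a best fit. We determine when a best fit can be found for the standard click models with one attractiveness parameter per item.

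First, for the User Browsing Model (UBM) and the Position-Based Model, EM converges to a global maximizer on every log and from every interior starting point. From the starting value $1/2$, the log-likelihood per impression after $t$ iterations is within $(3+1.4\ln(t+1))/t$ of the optimum, whatever the numbers of items, positions and sessions. Second, the order $\ln t/t$ is tight for the UBM. Third, EM can be trapped in the Dependent Click Model. Nevertheless, this model and the Dynamic Bayesian Network model can be fitted to within $\varepsilon$ of the global optimum in time polynomial in the size of the log and $1/\varepsilon$. So can the Click Chain Model, if a click on a more attractive item never makes the user more likely to continue. Finally, two problems are NP-hard to approximate within a constant per session: fitting the unrestricted Click Chain Model, and maximizing the conditional likelihood of the UBM once the sessions without clicks are deleted, when the list length is part of the input.
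\end{abstract}

\maketitle

\section{Introduction}
An item that receives no click may have been rejected, or it may never have reached the user's eyes. He et al.~\cite{he} call the second case pseudo-exposure and argue that it is severe on small screens. Their bandit algorithm UBM-LinUCB corrects for it with the examination probabilities $w_{k,k'}$ of the User Browsing Model (UBM), which depend on the position $k$ and on the position $k'$ of the previous click. Their regret bound and their offline estimator both take these probabilities as given, and in their experiments the probabilities come from the EM algorithm. This division of labor is common in learning to rank: a click model is fitted first, and everything else is built on the fit.

We ask whether that first step does what it is meant to do. The work of He et al.\ raises three versions of the question. 1) Does EM find the most likely UBM, and how many iterations does it need on a large catalogue? 2) Their strongest baseline uses the Dependent Click Model, in which the hidden quantity is the point where the user left. Can models of this kind be fitted without guessing what happened after the last click? 3) They delete the sessions without clicks from their e-commerce log. What does this do to the fitting problem?

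There are several obstacles. EM has non-optimal fixed points, because a probability that equals one never moves again. Maximizers on real logs lie on the boundary, because many items are never clicked. They are not unique either, because examination and attractiveness enter only through their product. In the Dependent Click Model the likelihood also has spurious local maxima.

We obtain four results, collected in Table~\ref{tab:results}. They concern models with one free attractiveness parameter per item, and they assume nothing about how the log was generated. First, EM for the UBM converges to a global maximizer, at a rate $O(\ln t/t)$ per impression that does not depend on the log. The proof rests on a potential function built from the dilogarithm. Second, logs with two positions and four items show that this rate is tight. Third, for the models with a hidden leaving point, the log-likelihood becomes supermodular once at most three shared parameters are fixed. This gives a fully polynomial additive approximation scheme, under one order restriction in the case of the Click Chain Model. Finally, the problem becomes NP-hard if that restriction is dropped, or if the UBM with unbounded list length is fitted by conditional likelihood to the clicked sessions alone.

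\begin{table*}[t]
\caption{Maximum likelihood for click models. Errors are measured in log-likelihood per impression, and $K$ is the list length.}
\label{tab:results}
\begin{tabular}{lll}
\toprule
Model & Result & Theorem\\
\midrule
UBM and Position-Based Model & EM converges globally with error $O(\ln t/t)$; tight for the UBM & \ref{thm:em}, \ref{thm:lower}\\
Dependent Click and Dynamic Bayesian Network models & error $\varepsilon$ in time polynomial in the log size and $1/\varepsilon$ & \ref{thm:lattice}(a)\\
Click Chain Model with $\tau_2\ge\tau_3$ & the same & \ref{thm:lattice}(a)\\
UBM on clicked sessions only, fixed $K$ & the same, given a floor on the nonzero parameters & \ref{thm:lattice}(b)\\
Click Chain Model, unrestricted & NP-hard, already for $K=3$ & \ref{thm:hard}(a)\\
UBM on clicked sessions only, unbounded $K$ & NP-hard & \ref{thm:hard}(b)\\
\bottomrule
\end{tabular}
\end{table*}

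\section{Related Work}
We study the basic latent-variable models in the survey of Chuklin et al.~\cite{chuklin}: the Position-Based Model (PBM)~\cite{craswell}, the UBM~\cite{dupret}, the Dependent Click Model (DCM)~\cite{dcm}, the Dynamic Bayesian Network model (DBN)~\cite{dbn} and the Click Chain Model (CCM)~\cite{ccm}. They are fitted by EM, by simplified estimators that assume the user left at the last click, or more recently by gradient methods~\cite{clax,carousel}. Oosterhuis~\cite{oosterhuis} examines what an optimal fit can reveal about relevance, which is a separate question from how to compute one.

EM never decreases the likelihood~\cite{dempster}, and under regularity conditions its limit points are stationary~\cite{wu}. Kunstner et al.~\cite{kunstner} interpret it as mirror descent. They obtain a rate of approach to stationarity, and a rate of approach to the optimum when the objective is convex in the natural parameters. Here those are the logits, in which the negative log-likelihood of the UBM is not convex. Global results for mixtures of two Gaussians~\cite{xu,daskalakis} assume that the data come from the model. The closest result for arbitrary data concerns EM for mixture weights and emission tomography, where the model is \emph{linear} in its parameters. There a relative entropy decreases by at least the optimality gap in each step~\cite{csiszar,vardi}. Lemma~\ref{lem:potential} is an analogue for products of parameters, and its Jensen step is borrowed from that argument.

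The UBM likelihood has the same form as that of a noisy-OR gate. Jurgelenaite and Heskes~\cite{heskes} show that the latter has no spurious local maxima. Its concavity in logarithmic coordinates is used in network inference~\cite{myers,netrapalli}. It therefore follows from known work that a convex solver can fit the UBM. Our contribution for this model is the analysis of EM itself. It also covers the EM algorithm of Saito et al.~\cite{saito} for independent cascades, whose update is Eq.~\eqref{eq:update} below.

Our second algorithm uses submodular minimization~\cite{schrijver,iff} on a discretized box, as in Bach~\cite{bach}. The reason it applies is an instance of the principle that total positivity survives marginalization~\cite{karlin}. Conditioning on at least one observed event is the standard treatment of unobserved individuals in capture--recapture studies~\cite{huggins}.

In summary, we know of no earlier global rate for EM on a click model, no polynomial-time global guarantee for the exact DCM or DBN likelihood, and no hardness result for fitting any of these models.

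\section{Problem Statement and Formulation}
A log consists of $S$ sessions. A session is a list $(a_1,\dots,a_K)$ of distinct items together with clicks $(c_1,\dots,c_K)\in\{0,1\}^K$. Each displayed item is an \emph{impression}, so there are $N=SK$ impressions. Item $a$ has an attractiveness $\gamma_a\in[0,1]$. An item may stand for a query--document pair. We write $x\in[0,1]^n$ for the vector of all parameters, $L(x)$ for the log-likelihood, and $L^*$ for its maximum.

\textbf{Product models.} In the UBM, position $k$ is clicked with conditional probability $w_{k,k'}\gamma_{a_k}$, where $k'$ is the last clicked position above $k$, or $0$ if there is none. In the PBM the weight does not depend on $k'$. Since $k'$ can be read from the log, both likelihoods have the following form. Impression $e$ has a click $c_e$ and a known nonempty set $I_e$ of at most $r$ parameter indices, and
\begin{equation}
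\begin{gathered}
p_e(x)=\prod\nolimits_{i\in I_e}x_i,\qquad q_e(x)=1-p_e(x),\\
L=\sum\nolimits_e\ell_e,\qquad \ell_e=c_e\ln p_e+(1-c_e)\ln q_e .
\end{gathered}
\end{equation}
We call this a \emph{product model}. The UBM and PBM have $r=2$. Pseudo-counts used for smoothing can be included as impressions with $|I_e|=1$.

We write $e\ni i$ for $i\in I_e$, and $n_i$ for the number of such impressions. We assume that every parameter shares an impression with another parameter. This is automatic for the UBM and PBM. A parameter that violates it is fitted exactly by the first EM step and can be dropped.

\textbf{Scan models.} The user starts at position $1$ and clicks an examined item $a$ with probability $\gamma_a$. She moves to the next position with probability $\lambda$ after a skip and $\kappa$ after a click, and otherwise leaves. For a click on item $a$ at position $k$, the three models are
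\begin{align*}
\text{DCM:}\quad&\lambda=1,&&\kappa=\kappa_k,\\
\text{DBN:}\quad&\lambda\text{ free},&&\kappa=\lambda(1-\sigma_a),\\
\text{CCM:}\quad&\lambda=\tau_1,&&\kappa=\tau_2(1-\gamma_a)+\tau_3\gamma_a .
\end{align*}
All parameters lie in $[0,1]$. As in~\cite{chuklin}, we treat the $\gamma_a$ of the CCM as parameters. The condition $\tau_2\ge\tau_3$ says that a click on a more attractive item does not make the user more likely to go on.

\textbf{Click-only logs.} If sessions without clicks are deleted, $L$ is no longer the likelihood of the data. For $K=1$, for instance, its maximizer predicts that every item is always clicked. The correct objective for the UBM is the conditional log-likelihood
\begin{equation}\label{eq:cond}
L^{c}(x)=L(x)-\sum_{\text{sessions}}\ln\Big(1-\prod_{k=1}^K(1-w_{k,0}\gamma_{a_k})\Big).
\end{equation}
The expression in parentheses is the probability of at least one click, which is the expected reward in~\cite{he}. We define $L^c$ wherever it is positive for all logged lists.

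\section{EM and Lattice Search}
For a product model, attach to each pair $i\in I_e$ a hidden Bernoulli variable with mean $x_i$. The impression is clicked when all its variables equal one. In the UBM the two variables mean ``examined'' and ``attractive''. Given no click, the variable of $i$ is zero with probability $(1-x_i)/q_e$. Averaging over the impressions of $i$ gives the usual EM update~\cite{chuklin}, which we write as
\begin{equation}\label{eq:update}
1-x_i^+=(1-x_i)R_i(x),\quad R_i(x)=\frac1{n_i}\sum_{e\ni i,\ c_e=0}\frac1{q_e(x)} .
\end{equation}
All coordinates are updated at once, and $x_{t+1}=x_t^+$. We analyze this algorithm without any change.

For the other problems we divide the parameters into two groups. The \emph{shared} parameters are $\lambda$ in the DBN, $(\tau_1,\tau_2,\tau_3)$ in the CCM, and $w_{1,0},\dots,w_{K,0}$ in the click-only UBM. The DCM has none. The \emph{local coordinates} are the numbers $1-\gamma_a$, together with the $\kappa_k$ in the DCM, the $1-\sigma_a$ in the DBN, and the $w_{k,k'}$ with $k'\ge1$ in the click-only UBM.

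The orientation of these coordinates matters. Raising any of them supports the explanation that unclicked items were seen and rejected, so they reinforce one another. Algorithm~\ref{alg} exploits this.

A function $F$ on $\{1,\dots,m\}^n$ is \emph{supermodular} if
\begin{equation}\label{eq:super}
F(j+\mathbf e_i+\mathbf e_{i'})+F(j)\ge F(j+\mathbf e_i)+F(j+\mathbf e_{i'})
\end{equation}
for $i\ne i'$, where $\mathbf e_i$ is a unit vector. This is equivalent to $F(j\vee j')+F(j\wedge j')\ge F(j)+F(j')$~\cite{topkis}. The sets $\{(i,l):2\le l\le j_i\}$ form a family closed under union and intersection. Hence a rational-valued supermodular $F$, given by an evaluation oracle, can be maximized exactly in time polynomial in $nm$ and the bit length of its values~\cite{schrijver,iff}.

\begin{algorithm}[t]
\caption{Lattice search}\label{alg}
\KwIn{a log, a model, a grid $G\subset(0,1)$ of $m$ points}
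For a click-only UBM, fix at $0$ every parameter that occurs in no clicked impression\;
\For{each admissible assignment of grid values to the shared parameters}{
Maximize the objective over grid values of the other parameters, by supermodular maximization in the local coordinates\;}
\Return the best vector found\;
\end{algorithm}

\section{Theoretical Analysis}
This section states the results and outlines the arguments. Complete proofs are in the Appendix.

\subsection{Global Convergence of EM}
Let $\mathcal D$ be the set of $x\in(0,1]^n$ such that $x_i<1$ whenever $i$ occurs in an unclicked impression. Let $\Li(y)=\sum_{j\ge1}y^j/j^2$ be the dilogarithm. For a comparison point $z\in(0,1]^n$ with $L(z)>-\infty$, put $\alpha_i=R_i(z)\ln(1/z_i)$ and
\begin{equation}
\Psi_z(x)=\sum\nolimits_i n_i\big[\Li(1-x_i)-\alpha_i\ln(1-x_i)\big],
\end{equation}
with $0\ln0=0$. This function is finite and nonnegative on $\mathcal D$.

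\begin{lemma}\label{lem:potential}
In any product model, if $x\in\mathcal D$ then $x^+\in\mathcal D$, and for every such $z$,
\[
L(z)-L(x^+)\le\Psi_z(x)-\Psi_z(x^+).
\]
\end{lemma}

The point $z$ need not be optimal. This freedom lets us deal with maximizers that have very small or zero coordinates.

\begin{theorem}\label{thm:em}
Run EM on any log of a product model from any $x_0\in(0,1)^n$, and let $\beta=\max_i\ln\frac1{1-x_{0,i}}$.

(a) For every $t\ge1$,
\[
\frac{L^*-L(x_t)}N\le\frac{1+r\pi^2/6+\beta\,(1+r\ln(t+1))}{t}.
\]
For the UBM and PBM started with all parameters equal to $1/2$, the left side is at most $(3+1.4\ln(t+1))/t$.

(b) The sequence $x_t$ converges to a global maximizer of $L$. For each fixed log and starting point, $L^*-L(x_t)=o(1/t)$.
\end{theorem}
\begin{proof}[Proof (sketch)]
For (a), raise the coordinates of a maximizer to at least $1/(t+1)$, use the result as $z$, and telescope Lemma~\ref{lem:potential}. For (b), use a limit point as $z$ and keep only the parameters that occur in clicked impressions. The potential then decreases up to summable errors, and the limit point is its unique minimizer.
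\end{proof}

When the model is correct, the bound carries over to the fitted click probabilities. Let $h^2(p,p')=1-\sqrt{pp'}-\sqrt{(1-p)(1-p')}$.

\begin{corollary}\label{cor:stat}
Let $N\ge2$ impressions be generated by a UBM with parameter $x^\circ\in[0,1]^n$, where each list may depend on earlier sessions. With probability at least $1-\delta$, EM started at $1/2$ satisfies, for all $t\ge1$,
\begin{multline*}
\frac1N\sum\nolimits_e h^2\big(p_e(x^\circ),p_e(x_t)\big)\\
\le\frac{3+1.4\ln(t+1)}t+\frac{2n\ln N+2\ln(1/\delta)+6}N .
\end{multline*}
\end{corollary}

Although each fixed log has error $o(1/t)$, the logarithm in the uniform bound cannot be removed.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that, for every large enough $t$, some UBM log with $K=2$ and four items gives
\[
\big(L^*-L(x_t)\big)/N\ge c\ln t/t
\]
for EM started at $1/2$.
\end{theorem}

\subsection{Global Fitting by Lattice Search}
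\begin{lemma}\label{lem:super}
Fix the shared parameters as in Algorithm~\ref{alg}, with $\tau_2\ge\tau_3$ in the CCM. Then $L$ for the DCM, DBN and CCM, and $L^c$ for the click-only UBM, are supermodular in the local coordinates on the grid.
\end{lemma}

\begin{theorem}\label{thm:lattice}
Let $1/\varepsilon$ be a positive integer. Algorithm~\ref{alg}, with a suitable grid, has the following guarantees on every log.

(a) For the DCM, the DBN, and the CCM restricted to $\tau_2\ge\tau_3$, it returns parameters with $L\ge L^*-\varepsilon N$ in time polynomial in $N$ and $1/\varepsilon$.

(b) For the click-only UBM and a given $\mu=2^{-b}$ with integer $b\ge1$, it returns parameters whose $L^c$ is at least $L^c(x)-\varepsilon N$ for every $x$ whose nonzero entries are at least $\mu$. It takes time $m^K\mathrm{poly}(N,m)$, where $m=O(b/\varepsilon)$.
\end{theorem}

\subsection{Hardness}
Unless $\mathrm P=\mathrm{NP}$, the order restriction in (a) cannot be dropped, and the dependence on $K$ in (b) cannot be made polynomial.

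\begin{theorem}\label{thm:hard}
There is $\varepsilon_0>0$ such that, given a log of $S$ sessions, it is NP-hard to estimate either of the following to within $\varepsilon_0S$:

(a) the maximum of $L$ for the unrestricted CCM, even with $K=3$;

(b) the supremum of $L^c$ for the UBM on a click-only log, with $K$ part of the input. This remains true if nonzero parameters must be at least $1/4$.
\end{theorem}
\begin{proof}[Proof (sketch)]
We reduce from independent set in cubic graphs. One group of sessions pins a few reference parameters. For each vertex, a second group has exactly two best explanations. For each edge, a third group rewards the second explanation at one endpoint and penalizes it at both.
\end{proof}

By Theorem~\ref{thm:em}, EM reaches accuracy $\varepsilon_0S$ for the ordinary UBM likelihood in $O(K\ln(K+1))$ iterations. So keeping the sessions without clicks is what makes the worst-case problem tractable.

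\section{A Worked Example}\label{sec:example}
We report no experiments. Instead we give a log, small enough to check by hand, on which EM fails for the DCM. It has $K=3$ and seven sessions. Five show $(a,a',a'')$ with all items clicked. One shows $(a,b,b')$ with all items clicked. One shows $(a,b,b')$ with only $a$ clicked.

The first EM step sets $\gamma_a,\gamma_{a'},\gamma_{a''}$ and $\kappa_2$ to their optimal value $1$. The rest of the likelihood is
\[
\kappa_1^6\,\gamma_b\gamma_{b'}\big[1-\kappa_1+\kappa_1(1-\gamma_b)(1-\gamma_{b'})\big].
\]
Take the leaving point as the missing datum, and let $q$ be the posterior probability that the last user went past position $1$. Starting from $1/2$ gives $q=1/5$. An EM step sets $\kappa_1=(6+q)/7$ and $\gamma_b=\gamma_{b'}=1/(1+q)$. This multiplies the odds $q/(1-q)$ by $q(6+q)/(1+q)^2$, which is at most $31/36$ for $q\le1/5$.

Thus $q\to0$. EM concludes that $b$ and $b'$ are perfectly attractive and were not seen, with likelihood $6^6/7^7<0.057$. This is a strict local maximum: the log-likelihood there has slope $1$ in $\gamma_b$ and in $\gamma_{b'}$, and is strictly concave in $\kappa_1$. The opposite explanation, $\kappa_1=1$ and $\gamma_b=\gamma_{b'}=1/2$, has the larger likelihood $1/16$. By Theorem~\ref{thm:lattice}, lattice search escapes the trap for small $\varepsilon$.

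\section{Conclusion}
EM for the UBM converges to a maximum-likelihood fit, and its worst-case error per impression is $\Theta(\ln t/t)$. The DCM and DBN can be fitted globally in polynomial time by another method. The unrestricted CCM, and the click-only UBM with long lists, are NP-hard to fit.

These results have limits. They do not cover attractiveness that is a function of features. A maximizer need not be unique, and we do not address identifiability. Lattice search is polynomial, but we make no claim that it is fast in practice. The hardness results are for worst-case logs, and we do not know whether they persist for logs drawn from the model.

\appendix
\onecolumn
\section{Supplement}

\subsection{Proof of Lemma~\ref{lem:potential}}
Write $y_i=1-x_i$, $u_i=-\ln x_i$ and $v_i=-\ln z_i$. The symbols $p_e,q_e,R_i$ refer to $x$, and $\bar p_e,\bar q_e,\bar R_i$ refer to $z$. On unclicked impressions both $q_e$ and $\bar q_e$ are positive. Let $\kl$ be the Bernoulli relative entropy, and let $\psi_i(y)=\Li(y)-\alpha_i\ln y$.

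\emph{Invariance of $\mathcal D$.} If $i$ occurs in an unclicked impression, then $y_i>0$ and $R_i>0$, so $x_i^+<1$. Since $q_e\ge y_i$ for $e\ni i$, each impression contributes at most $1/n_i$ to $y_i^+$. If $i$ occurs in a clicked impression, that impression contributes $0$, so
\begin{equation}\label{eq:floor}
x_i^+\ge1/n_i .
\end{equation}
Otherwise $i$ shares an unclicked impression with another parameter, which is less than one. There $q_e>y_i$, so again $x_i^+>0$.

\emph{Step 1: the dilogarithm.} The expected complete log-likelihood is $Q(x')=\sum_in_i[x_i^+\ln x_i'+y_i^+\ln(1-x_i')]$. The basic inequality of EM~\cite{dempster} is $L(x')-L(x)\ge Q(x')-Q(x)$. At $x'=x^+$ it gives
\begin{equation}\label{eq:ascent}
L(x^+)-L(x)\ge\sum\nolimits_in_i\,\kl(y_i^+,y_i).
\end{equation}
On $(0,1)$ we have $\Li'(y)=-\ln(1-y)/y$ and
\[
\Li''(y)=\sum_{j\ge2}\frac{j-1}{j}\,y^{j-2}\le\frac1{y(1-y)} .
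\]
The right side is the second derivative of $\kl$ in its first argument. Taylor's formula at $y_i$, together with $y_i^+-y_i=y_i(R_i-1)$, gives
\begin{equation}\label{eq:dilog}
\Li(y_i^+)-\Li(y_i)\le u_i(R_i-1)+\kl(y_i^+,y_i).
\end{equation}
If $y_i=0$, both sides vanish.

\emph{Step 2: the logarithm.} Suppose that $i$ occurs in an unclicked impression. The numbers $1/(n_i\bar R_i\bar q_e)$, over unclicked $e\ni i$, sum to one. The average of $\bar q_e/q_e$ with these weights is $R_i/\bar R_i$. Jensen's inequality and $\bar R_i\ln\bar R_i\ge\bar R_i-1$ yield
\begin{equation}\label{eq:jensen}
n_i\alpha_i\ln R_i\ge v_i\sum_{e\ni i,\ c_e=0}\frac1{\bar q_e}\ln\frac{\bar q_e}{q_e}+n_iv_i(\bar R_i-1).
\end{equation}
If $i$ occurs in no unclicked impression, then $\alpha_i=\bar R_i=0$ and \eqref{eq:jensen} reads $0\ge-n_iv_i$, which is true.

Now $\psi_i(y_i)-\psi_i(y_i^+)=\alpha_i\ln R_i-[\Li(y_i^+)-\Li(y_i)]$. Also, $n_i(R_i-1)$ is the sum of $p_e/q_e$ over unclicked $e\ni i$, minus the number of clicked $e\ni i$. The same holds at $z$. Hence \eqref{eq:dilog} and \eqref{eq:jensen} give, for each $i$,
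\begin{equation}\label{eq:index}
n_i\big[\psi_i(y_i)-\psi_i(y_i^+)+\kl(y_i^+,y_i)\big]\ge\sum_{e\ni i}\theta_{i,e},
\qquad
\theta_{i,e}=\begin{cases}
u_i-v_i,&c_e=1,\\[2pt]
\dfrac{v_i}{\bar q_e}\ln\dfrac{\bar q_e}{q_e}+v_i\dfrac{\bar p_e}{\bar q_e}-u_i\dfrac{p_e}{q_e},&c_e=0 .
\end{cases}
\end{equation}

\emph{Step 3: one impression.} We claim that
\begin{equation}\label{eq:impression}
\sum\nolimits_{i\in I_e}\theta_{i,e}\ge\ell_e(z)-\ell_e(x).
\end{equation}
Let $s=\sum_{i\in I_e}u_i=-\ln p_e$ and $\bar s=\sum_{i\in I_e}v_i=-\ln\bar p_e$. If $c_e=1$, both sides equal $s-\bar s$. If $c_e=0$, then $s,\bar s>0$. With $q(s)=1-\exp(-s)$, the left side minus the right side is
\[
\phi(s)=\Big(\frac{\bar s}{q(\bar s)}-1\Big)\ln\frac{q(\bar s)}{q(s)}+\frac{\bar s}{\exp(\bar s)-1}-\frac{s}{\exp(s)-1}.
\]
We have $\phi(\bar s)=0$ and
\[
\phi'(s)=\frac1{\exp(s)-1}\Big(\frac s{q(s)}-\frac{\bar s}{q(\bar s)}\Big).
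\]
Since $q$ is concave with $q(0)=0$, the ratio $s/q(s)$ is increasing. So $\phi$ is minimized at $\bar s$, which proves \eqref{eq:impression}.

Sum \eqref{eq:index} over $i$, and apply \eqref{eq:ascent} and \eqref{eq:impression}. This gives
\[
\Psi_z(x)-\Psi_z(x^+)+L(x^+)-L(x)\ge L(z)-L(x),
\]
which is the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:em}}
\emph{Part (a).} Let $x^*$ be a maximizer and put $z_i=\max\{x_i^*,1/(t+1)\}$. Passing from $x^*$ to $z$ does not lower $\ell_e$ on clicked impressions. An unclicked impression that contains a changed coordinate has $p_e(z)\le1/(t+1)$, so $\ell_e(z)\ge-1/t$. Therefore $L(z)\ge L^*-N/t$.

By \eqref{eq:ascent}, $L(x_t)$ is nondecreasing in $t$. Telescoping Lemma~\ref{lem:potential} and using $\Psi_z\ge0$ gives $t\,(L(z)-L(x_t))\le\Psi_z(x_0)$. Let $\bar s_e=-\ln p_e(z)$, which is at most $r\ln(t+1)$. Since $s/q(s)\le1+s$,
\[
\sum_in_i\alpha_i=\sum_{e:\,c_e=0}\frac{\bar s_e}{\bar q_e}\le N\,(1+r\ln(t+1)).
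\]
Moreover $\sum_in_i\le rN$ and $\Li\le\pi^2/6$. So $\Psi_z(x_0)\le N[r\pi^2/6+\beta(1+r\ln(t+1))]$, and the bound follows.

For $r=2$ and the starting value $1/2$, we have $\beta=\ln2$, and $\pi^2/6$ can be replaced by $\Li(1/2)<0.583$. The stated constants follow from $1+2(0.583)+\ln2<3$ and $2\ln2<1.4$.

\emph{Part (b).} Call a parameter \emph{live} if it occurs in a clicked impression, and \emph{dead} otherwise. Call an impression dead if it contains a dead parameter. Dead impressions are unclicked.

For a dead parameter $i$ we have $R_i-1=n_i^{-1}\sum_{e\ni i}p_e/q_e\ge0$. Hence $x_{t,i}$ is nonincreasing and converges. Also $\prod_tR_i(x_t)\le1/(1-x_{0,i})$, so $\sum_t(R_i(x_t)-1)<\infty$. Therefore
\begin{equation}\label{eq:dead}
\sum\nolimits_t\ p_e(x_t)/q_e(x_t)<\infty\qquad\text{for every dead impression }e .
\end{equation}

Let $z$ be a limit point of $(x_t)$. The function $L:[0,1]^n\to[-\infty,0]$ is continuous, so $z$ is a maximizer by (a). By \eqref{eq:floor}, its live coordinates are at least $1/N$. By \eqref{eq:dead}, $p_e(z)=0$ on dead impressions. If $i$ is live and $z_i<1$, then $0=z_i\,\partial_iL(z)=n_i(1-R_i(z))$. Thus $\alpha_i=v_i$ for every live $i$; both are zero if $z_i=1$.

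The derivation of \eqref{eq:index} for an index $i$ uses only that $z_i>0$ and that $\bar q_e>0$ on unclicked impressions. So it holds for every live $i$. Inequality \eqref{eq:impression} holds for every impression that is not dead. For a dead impression and $x=x_t$ with $t\ge1$, we have $\bar q_e=1$ and $u_i\le\ln N$ for live $i$. Hence
\[
\sum_{i\in I_e\text{ live}}\theta_{i,e}\ge-r\ln N\cdot\frac{p_e}{q_e},
\qquad\text{while}\qquad
\ell_e(z)-\ell_e(x)=\ln\frac1{q_e}\le\frac{p_e}{q_e}.
\]
Let $\Psi^\circ(x)=\sum_{i\text{ live}}n_i\psi_i(1-x_i)$. Summing \eqref{eq:index} over live $i$ and using \eqref{eq:ascent} gives
\[
\Psi^\circ(x_t)-\Psi^\circ(x_{t+1})\ge L^*-L(x_{t+1})-(1+r\ln N)\sum_{e\text{ dead}}\frac{p_e(x_t)}{q_e(x_t)} .
\]
The last term is summable by \eqref{eq:dead}, and $\Psi^\circ\ge0$. It follows that $\Psi^\circ(x_t)$ converges and that $\sum_t(L^*-L(x_t))<\infty$. A summable nonincreasing sequence is $o(1/t)$.

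Finally, $\psi_i'(y)=(-\ln(1-y)-v_i)/y$. So $\psi_i$ is strictly decreasing to the left of $1-z_i$ and strictly increasing to the right of it, and it is continuous at that point. Along a subsequence with $x_t\to z$, the value $\Psi^\circ(x_t)$ tends to the minimum of $\Psi^\circ$. The whole sequence of values has the same limit, which forces $x_{t,i}\to z_i$ for every live $i$. The dead coordinates converge as well, so $x_t\to z$. \qed

\subsection{Rounding and Proof of Corollary~\ref{cor:stat}}
For $m\ge2$, let $G_m=\{(j-\frac12)/m:1\le j\le m\}$. Round $\xi\in[0,1]$ to the smallest $\hat\xi\in G_m$ that is at least $(1-1/m)\xi$. This map is nondecreasing. Since $\hat\xi\le(1-1/m)\xi+1/m$,
\begin{equation}\label{eq:round}
\hat\xi\ge(1-1/m)\,\xi,\qquad1-\hat\xi\ge(1-1/m)(1-\xi).
\end{equation}
Suppose that a probability is a sum of products of at most $j$ factors, each being a parameter or one minus a parameter. By \eqref{eq:round}, rounding all parameters multiplies it by at least $(1-1/m)^j$.

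The corollary now follows by a standard argument (see, e.g.,~\cite{zhang}). The set $I_e$ is determined before $c_e$ is drawn. So for fixed $z\in G_N^n$,
\[
\exp\Big(\tfrac12\big(L(z)-L(x^\circ)\big)+\sum\nolimits_eh^2\big(p_e(x^\circ),p_e(z)\big)\Big)
\]
is the last value of a nonnegative supermartingale that starts at $1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every $z\in G_N^n$ satisfies
\[
\sum\nolimits_eh^2\big(p_e(x^\circ),p_e(z)\big)\le\tfrac12\big(L^*-L(z)\big)+n\ln N+\ln(1/\delta).
\]
Let $z$ be the rounding of $x_t$. The probability of each outcome of an impression is multiplied by at least $(1-1/N)^2$. Hence $L(z)\ge L(x_t)-4$ and $h^2(p_e(z),p_e(x_t))\le1/N$. As $h$ is a metric,
\[
\sum\nolimits_eh^2\big(p_e(x^\circ),p_e(x_t)\big)\le L^*-L(x_t)+4+2n\ln N+2\ln(1/\delta)+2 .
\]
Divide by $N$ and apply Theorem~\ref{thm:em}(a). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
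Let $m=\lceil\sqrt t\,\rceil\ge60$, and let $M\ge13$ be an integer constant chosen below. Write $w=w_{2,0}$ and $w'=w_{2,1}$. Position $2$ carries the following impressions.
\begin{center}
\begin{tabular}{lccccc}
\toprule
(weight, item)&$(w,b)$&$(w',b)$&$(w,d)$&$(w',d)$&$(w',a)$\\
\midrule
impressions&$m^2$&$1$&$Mm^2$&$M^2m^2$&$M^3m^2$\\
clicks&$m$&$1$&$0$&$0$&$M^3m^2$\\
\bottomrule
\end{tabular}
\end{center}
Position $1$ always shows a fourth item, which is clicked exactly in the sessions that use $w'$. It shares no parameter with position $2$. We have $N\le10M^3m^2$.

The choice $w=1/m$, $w'=\gamma_a=\gamma_b=1$, $\gamma_d=0$ matches every click frequency in the table, and position $1$ can be matched too. So a maximizer optimizes every column separately. The second column alone then gives
\begin{equation}\label{eq:gap}
L^*-L(x_t)\ge\ln(1/\gamma_{b,t}).
\end{equation}
We show that $w$ stays large for $t$ steps, which keeps $\gamma_b$ small. In an unclicked impression with parameters $\xi,\xi'$, the hidden variable of $\xi$ has posterior mean $\xi(1-\xi')/(1-\xi\xi')$. This lies between $\xi(1-\xi')$ and $\xi$.

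\emph{The first steps.} For $s\ge1$, the weight $w'_s$ is at least its click frequency, so $w'_s\ge1-1/M$. The sequence $\gamma_{d,s}$ is nonincreasing, and $\gamma_{d,1}=1/3$. For $s\ge1$,
\[
\gamma_{d,s+1}\le\frac{\gamma_{d,s}}{M+1}+\gamma_{d,s}\frac{1/M}{1-1/3}\le\frac3M\gamma_{d,s},
\qquad\text{so}\qquad\sum_{s\ge2}\gamma_{d,s}\le\frac2M .
\]
Also $w_{s+1}\ge\frac M{M+1}w_s(1-\gamma_{d,s})$. Hence $w_1\ge1/7$ and $w_2\ge\frac16\big(\frac M{M+1}\big)^2\ge1/7$.

\emph{Induction.} Let $3\le j\le t$, and suppose that $w_s\ge1/8$ for all $s<j$. If $s<j$ and $\gamma_{b,s}\le1/2$, then
\[
\gamma_{b,s+1}\le\frac{m+1}{m^2+1}+\gamma_{b,s}\frac{1-w_s}{1-w_s/2}\le\frac2m+\frac{14}{15}\gamma_{b,s}\le\frac12 .
\]
Therefore, for all $s\le j$,
\begin{equation}\label{eq:gammab}
\gamma_{b,s}\le\min\Big\{\frac12,\ \frac12\Big(\frac{14}{15}\Big)^s+\frac{30}m\Big\}.
\end{equation}
Let $\zeta_s=(1-1/m)/(1-w_s\gamma_{b,s})$. Then $\zeta_s\ge1/2$ and $|\zeta_s-1|\le(14/15)^s+60/m$. As $j\le m^2$, the sum $\sum_{s<j}(\zeta_s-1)^2$ is bounded by an absolute constant.

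The multiplier of $1-\gamma_b$ in \eqref{eq:update} is $\zeta_sm^2/(m^2+1)$. Hence
\[
\sum_{s=2}^{j-1}\ln\zeta_s\le\ln\frac{1-\gamma_{b,j}}{1-\gamma_{b,2}}+\frac j{m^2}\le\ln2+1 .
\]
For $\zeta\ge1/2$ we have $\zeta-1\le\ln\zeta+(\zeta-1)^2$. So $\sum_{s=2}^{j-1}(\zeta_s-1)\le C_0$, where $C_0>0$ is an absolute constant that does not depend on $M$.

The multiplier of $1-w$ is
\[
\frac{\zeta_s+M/(1-w_s\gamma_{d,s})}{M+1}\le1+\frac{\zeta_s-1}{M+1}+2\gamma_{d,s}.
\]
It follows that $\ln\frac{1-w_j}{1-w_2}\le(C_0+4)/M$. Choose $M$ so that this is at most $\ln(49/48)$. Then $1-w_j\le\frac67\cdot\frac{49}{48}=\frac78$, which completes the induction.

For large $t$, \eqref{eq:gammab} gives $\gamma_{b,t}\le31/m$. By \eqref{eq:gap}, $(L^*-L(x_t))/N\ge\ln(m/31)/(10M^3m^2)\ge c\ln t/t$. \qed

\subsection{Proof of Lemma~\ref{lem:super}}
Functions of one coordinate satisfy \eqref{eq:super} with equality, and sums of supermodular functions are supermodular. A smooth function with nonnegative mixed partial derivatives is supermodular on any grid. It remains so if each argument is replaced by a nondecreasing function of that argument.

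\emph{Scan models.} Consider a session whose last click is at position $l$, with $l=0$ if there is no click. All positions up to $l$ were examined. So the probability of the session is a product of factors that involve at most one local coordinate each, times the probability $T$ of no click after $l$. If $l=K$, then $T=1$.

For $1\le l<K$, let $\kappa$ be the probability of continuing after the last click. Sum over the last examined position $D$:
\[
T=(1-\kappa)\sum_{D=l}^Kb_D\exp\Big(\eta_0\mathbf 1\{D>l\}+\sum_{k=l+1}^K\eta_k\mathbf 1\{D\ge k\}\Big),
\qquad\eta_0=\ln\frac\kappa{1-\kappa},\quad\eta_k=\ln(1-\gamma_{a_k}).
\]
Here $b_l=1$ and $b_D=\lambda^{D-l-1}(1-\lambda)^{\mathbf 1\{D<K\}}$ for $D>l$. These numbers depend only on shared parameters.

The mixed partial derivatives in $\eta$ of the logarithm of the sum are covariances of the displayed indicators, under the law of $D$ proportional to the summands. The events are nested, so the covariances are nonnegative. Each $\eta$ is a nondecreasing function of one local coordinate. For $\eta_0$ that coordinate is $\kappa_l$ in the DCM, $1-\sigma_{a_l}$ in the DBN, and $1-\gamma_{a_l}$ in the CCM. The last case uses $\tau_2\ge\tau_3$. These coordinates are distinct because the items in a list are distinct. The factor $1-\kappa$ involves one coordinate only.

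For $l=0$, the same argument applies after we delete the factor $1-\kappa$, the term $D=0$ and the variable $\eta_0$.

\emph{Click-only UBM.} Only two kinds of terms in \eqref{eq:cond} involve more than one local coordinate. The first is $\ln(1-w_{k,k'}\gamma_a)$ with $k'\ge1$. Its mixed derivative in $(w_{k,k'},1-\gamma_a)$ is $(1-w_{k,k'}\gamma_a)^{-2}>0$. The second is
\[
-\ln\Big(1-\prod_k(1-w_{k,0}\gamma_{a_k})\Big)=\sum_{j\ge1}\frac1j\prod_k(1-w_{k,0}\gamma_{a_k})^j .
\]
Each summand is a product of nonnegative nondecreasing functions of the distinct coordinates $1-\gamma_{a_k}$, so its mixed derivatives are nonnegative. \qed

\subsection{Proof of Theorem~\ref{thm:lattice}}
\emph{The grid for (a).} A scan model uses at most three hidden coins per position: one for the click, one for satisfaction and one for continuing. In the CCM the satisfaction coin has mean $\gamma_a$ and selects between $\tau_2$ and $\tau_3$. So the probability of a session is a sum of products of at most $3K$ factors of the kind in \eqref{eq:round}.

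Use $G_m$ with $m=12/\varepsilon$. Rounding a maximizer lowers $L$ by at most $3N\ln\frac1{1-1/m}\le6N/m=\varepsilon N/2$. Rounding is monotone, so it preserves $\tau_2\ge\tau_3$. There are at most $m^3$ assignments of the shared parameters.

\emph{The grid for (b).} Let $x$ be a comparison vector. We may assume that $L^c(x)$ is finite, so every parameter that occurs in a clicked impression is positive, and hence at least $\mu$.

Set all other parameters to zero. This cannot lower $L$, and it cannot raise the probability that a list receives a click. That probability stays positive, because of the first click of each session. So $L^c$ does not decrease.

Next let $G=\{\mu(1+\varepsilon/4)^j:j\ge0\}\cap[\mu,1)$, which has $m=O(b/\varepsilon)$ points, and round each remaining parameter down to $G$. A clicked impression loses at most $2\ln(1+\varepsilon/4)\le\varepsilon/2$. No other term of \eqref{eq:cond} decreases. There are at most $m^K$ assignments of the shared parameters.

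\emph{Finite precision.} Fix the shared parameters. By Lemma~\ref{lem:super}, the objective is a supermodular function $F$ on $\{1,\dots,m\}^{n'}$, where $n'=O(N)$ is the number of local coordinates. Its values are logarithms of rational numbers of polynomial length.

Let $\eta=\varepsilon N/(2+2(n'm)^2)$. Compute each value to within $\eta/2$ by a fixed deterministic procedure, and add $\eta(\sum_ij_i)^2$. The added term raises the left side of \eqref{eq:super} by $2\eta$ relative to the right side, and the four numerical errors total at most $2\eta$. The resulting rational function is therefore supermodular, and it can be maximized exactly in polynomial time. Its maximizer is within $\eta+\eta(n'm)^2=\varepsilon N/2$ of the maximum of $F$. Together with the rounding loss, this proves both parts. \qed

\subsection{A Reduction from Independent Set}
We use the following result~\cite{chlebik}: for some $\eta_0>0$, it is NP-hard to estimate the independence number of a $3$-regular graph with $\nu$ vertices to within $\eta_0\nu$.

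Suppose that the parameters consist of a common block $g$ and one block $\xi_v$ for each vertex, each ranging over a cube of fixed dimension. A \emph{gadget} is a fixed finite collection of sessions. We use three gadgets, with log-likelihoods $\mathsf A(g)$, $\mathsf V(g,\xi_v)$ and $\mathsf E(g,\xi_u,\xi_v)$. These functions are nonpositive. We extend them from the open cubes to the closed cubes by taking upper limits, which makes them upper semicontinuous.

\begin{lemma}\label{lem:gadget}
Suppose that:
\begin{enumerate}
\item $\mathsf A$ has a unique maximizer $g^*$;
\item $\mathsf V(g^*,\cdot)$ has exactly two maximizers $\xi^0$ and $\xi^1$;
\item the values $\mathsf E_{ss'}=\mathsf E(g^*,\xi^s,\xi^{s'})$ satisfy $\mathsf E_{01}=\mathsf E_{10}=\mathsf E_{00}+\Delta$ and $\mathsf E_{11}\le\mathsf E_{00}-\Delta$, where $\mathsf E_{00}$ is finite and $\Delta>0$;
\item the three functions are continuous, as maps into $[-\infty,0]$, at these points.
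\end{enumerate}
Then, for some $\varepsilon_0>0$, it is NP-hard to estimate the supremum of the log-likelihood to within $\varepsilon_0S$.
\end{lemma}
\begin{proof}
Subtract constants so that $\mathsf A(g^*)=\mathsf V(g^*,\xi^0)=\mathsf E_{00}=0$. Fix a continuous function $s(\xi)\in[0,1]$ with $s(\xi^0)=0$ and $s(\xi^1)=1$, and write $s_v=s(\xi_v)$. Put
\[
H=\mathsf E(g,\xi_u,\xi_v)-\Delta\,(s_u+s_v-3s_us_v).
\]
By (3), $H\le0$ when $g=g^*$ and $\xi_u,\xi_v\in\{\xi^0,\xi^1\}$.

We need the following fact. Let $P$ and $H'$ be upper semicontinuous and bounded above on a compact set, with $\max P=0$, and let $H'\le h$ on $\{P=0\}$. Then for every $\eta>0$ we have $MP+H'\le h+\eta$ for all large $M$. Indeed, the set $\{H'\ge h+\eta\}$ is compact and disjoint from $\{P=0\}$, so $P$ is bounded away from zero on it.

Let $\eta=\Delta\eta_0/2$. Apply the fact first on the slice $g=g^*$, with $P=\mathsf V(g^*,\xi_u)+\mathsf V(g^*,\xi_v)$ and $H'=H$, to obtain $M$. Apply it again on the whole cube, with $P=\mathsf A$ and $H'=M[\mathsf V(g,\xi_u)+\mathsf V(g,\xi_v)]+H$. Using $\eta/2$ each time, we obtain integers $M$ and $M'$, independent of the graph, such that everywhere
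\[
M'\mathsf A(g)+M\big[\mathsf V(g,\xi_u)+\mathsf V(g,\xi_v)\big]+\mathsf E(g,\xi_u,\xi_v)\le\eta+\Delta\,(s_u+s_v-3s_us_v).
\]
For each edge $uv$ of a $3$-regular graph, put the sessions on the left side into the log. The number of sessions is a constant multiple of $\nu$.

Let $\iota$ be the independence number. Summing over the $3\nu/2$ edges bounds the normalized log-likelihood by
\[
\tfrac32\eta\nu+3\Delta\Big(\sum\nolimits_vs_v-\sum\nolimits_{uv}s_us_v\Big)\le\tfrac32\eta\nu+3\Delta\iota .
\]
For the last step, note that the expression in parentheses is multilinear, so it is maximized at the indicator of a set. Deleting one endpoint of each edge inside that set leaves an independent set of at least that size.

Conversely, take $g=g^*$, with $\xi_v=\xi^1$ on a maximum independent set and $\xi_v=\xi^0$ elsewhere. This gives the value $3\Delta\iota$, which by (4) is approached from the open cube. So the supremum divided by $3\Delta$ lies in $[\iota,\iota+\eta_0\nu/4]$, and the lemma follows.
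\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}(a)}
We write a session as its list followed by its clicks. CCM probabilities are polynomials in the parameters, so condition (4) holds. There are four reference items $o,f,f',h$, and $g=(\tau_1,\tau_2,\tau_3,\gamma_o,\gamma_f,\gamma_{f'},\gamma_h)$. Vertex $v$ has two items $b_v,b_v'$, and $\xi_v=(\gamma_v,\gamma_v')$ is the pair of their attractiveness values.

\emph{Gadget $\mathsf A$.} Take one session $(o,f,f';011)$. Take also the list $(h,f,f')$ with the click patterns $011$, $111$ and $100$, repeated $5$, $16$ and $4$ times.

The first session has probability one exactly when $\gamma_o=0$ and $\tau_1=\gamma_f=\tau_3=\gamma_{f'}=1$. In that case the three patterns have probabilities $1-\gamma_h$, $\gamma_h\kappa$ and $\gamma_h(1-\kappa)$, where $\kappa=\tau_2(1-\gamma_h)+\gamma_h$. They equal their empirical frequencies exactly when $\gamma_h=\kappa=4/5$, that is, when $\gamma_h=4/5$ and $\tau_2=0$. A multinomial likelihood is maximized only at the empirical frequencies. So these values form the unique maximizer $g^*$. At $g^*$, the user always continues after a skip, and continues after a click on $a$ with probability $\gamma_a$.

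\emph{Gadget $\mathsf V$.} Take $(f,f',b_v;111)$, $(f,f',b_v';111)$ and two copies of $(h,b_v,b_v';100)$. Let $y=\sqrt{(1-\gamma_v)(1-\gamma_v')}$. At $g^*$, the likelihood is a constant times
\[
\gamma_v\gamma_v'\,(1+4y^2)^2\le\big[(1-y)(1+4y^2)\big]^2=\big[1-y(1-2y)^2\big]^2\le1 .
\]
The first inequality is the AM--GM inequality, with equality exactly when $\gamma_v=\gamma_v'$. So the maximizers are $\xi^0=(\frac12,\frac12)$ and $\xi^1=(1,1)$.

\emph{Gadget $\mathsf E$.} Take three copies each of $(b_u,b_v,o;100)$ and $(b_v,b_u,o;100)$, and one copy each of $(f,f',b_u;111)$ and $(f,f',b_v;111)$. At $g^*$, the likelihood is $\gamma_u^4\gamma_v^4(1-\gamma_u\gamma_v)^6$. Hence
\[
\mathsf E_{00}=\ln(729\cdot2^{-20}),\qquad\mathsf E_{01}=\mathsf E_{10}=\ln2^{-10},\qquad\mathsf E_{11}=-\infty .
\]
Lemma~\ref{lem:gadget} applies with $\Delta=\ln(1024/729)$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}(b)}
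Let $K=\nu+4$. Positions $1,2,3$ and $K$ are reference positions, and each vertex $v$ has its own position $k_v\in\{4,\dots,K-1\}$. There are reference items $o,f,f',h$ and two items $b_v,b_v'$ for each vertex. Every session uses two positions for these items. Its other positions hold filler items that are never clicked. Sessions are of two kinds.
\begin{itemize}
\item A \emph{probe} of item $a$ shows $o$ at position $1$, where it is clicked, and $a$ at position $2$.
\item A \emph{duel} $\langle j{:}a,\ k{:}a'\rangle$, with $3\le j<k$, shows $a$ at position $j$ and $a'$ at position $k$. Exactly one of them is clicked. We call the outcome \emph{upper} or \emph{lower} accordingly.
\end{itemize}

As in the proof of Theorem~\ref{thm:lattice}(b), setting to zero the parameters that occur in no clicked impression does not change the supremum of $L^c$. These include the fillers, $w_{2,0}$, and every $w_{k,k'}$ with $k'\ge1$ except $w_{2,1}$.

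After this step, a probe of $a$ has a second click with conditional probability $w_{2,1}\gamma_a$. The parameters $w_{1,0}$ and $\gamma_o$ cancel, and we set them to one. In a duel, let $p=w_{j,0}\gamma_a$ and $p'=w_{k,0}\gamma_{a'}$. The two outcomes have conditional probabilities that sum to one, and the odds of upper to lower are
\begin{equation}\label{eq:odds}
\frac{p}{(1-p)\,p'} .
\end{equation}
The remaining parameters are $g=(w_{2,1},w_{3,0},w_{K,0},\gamma_f,\gamma_{f'},\gamma_h)$ and $\xi_v=(w_v,\gamma_v,\gamma_v')$, where $w_v=w_{k_v,0}$ and $\gamma_v,\gamma_v'$ belong to $b_v,b_v'$. The conditional probabilities are continuous wherever $p>0$, so condition (4) will hold at the points found below.

\emph{Gadget $\mathsf A$.} Take one clicked probe each of $f$, $f'$ and $h$, and one unclicked probe of $h$. Take the duel $\langle3{:}f,\,K{:}f'\rangle$ once with the upper outcome, and the duel $\langle3{:}h,\,K{:}f\rangle$ once with each outcome.

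The point $g^*=(1,1,1,1,1,\frac12)$ reproduces all the empirical frequencies. So along any sequence on which $\mathsf A$ tends to its maximum, all the conditional probabilities tend to those frequencies. The probes then force $w_{2,1},\gamma_f,\gamma_{f'}\to1$ and $\gamma_h\to\frac12$. The odds of the two duels tend to $\infty$ and to $1$. By \eqref{eq:odds}, their ratio is
\[
\frac{\gamma_f^2}{\gamma_{f'}\gamma_h}\cdot\frac{1-w_{3,0}\gamma_h}{1-w_{3,0}\gamma_f},
\]
so $w_{3,0}\to1$. The second duel now gives $w_{K,0}\to1$. Thus $g^*$ is the unique maximizer.

\emph{Gadget $\mathsf V$.} Take the duels $\langle k_v{:}f,\,K{:}b_v\rangle$ and $\langle k_v{:}f,\,K{:}b_v'\rangle$ once with each outcome. Take the duel $\langle3{:}b_v,\,k_v{:}b_v'\rangle$ six times with the upper outcome and once with the lower outcome.

The function $\mathsf V$ is at most its value at the odds $(1,1,6)$, and it approaches that value only if the three odds approach $(1,1,6)$. Consider a sequence along which they do so, with $g\to g^*$ and $\xi_v\to(w,\gamma,\gamma')$. The first two duels give $\gamma_v/\gamma_v'\to1$ and $w=(1-w)\gamma$. The odds of the third duel are
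\[
\frac{\gamma_v}{\gamma_v'}\cdot\frac{w_{3,0}}{w_v(1-w_{3,0}\gamma_v)},
\]
so $w(1-\gamma)=1/6$. Substituting $w=\gamma/(1+\gamma)$ gives $6\gamma^2-5\gamma+1=0$. The limit is therefore one of
\[
\xi^0=\big(\tfrac14,\tfrac13,\tfrac13\big),\qquad\xi^1=\big(\tfrac13,\tfrac12,\tfrac12\big).
\]
Both points have odds exactly $(1,1,6)$ at $g^*$, so they are the only two maximizers of $\mathsf V(g^*,\cdot)$.

\emph{Gadget $\mathsf E$.} Take five copies each of $\langle k_u{:}b_v,\,K{:}f\rangle$ and $\langle k_v{:}b_u,\,K{:}f\rangle$ with the lower outcome. Take one copy each of $\langle3{:}b_u,\,K{:}f\rangle$ and $\langle3{:}b_v,\,K{:}f\rangle$ with the upper outcome. At $g^*$ all these duels have $p'=1$, so the conditional likelihood is
\[
\gamma_u\gamma_v\big[(1-w_u\gamma_v)(1-w_v\gamma_u)\big]^5 .
\]
Its values in the states $00$, $01$ (or $10$) and $11$ are
\[
\tfrac19\big(\tfrac{121}{144}\big)^5,\qquad\tfrac16\big(\tfrac{112}{144}\big)^5,\qquad\tfrac14\big(\tfrac{100}{144}\big)^5 .
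\]
Thus $\exp(\Delta)=\frac32(112/121)^5\in(1.01,1.02)$, and $\exp(\mathsf E_{11}-\mathsf E_{00})=\frac94(100/121)^5<0.87<\exp(-\Delta)$. Lemma~\ref{lem:gadget} applies.

The upper bound in the proof of that lemma holds for all parameter vectors. The vector built from an independent set has all its nonzero entries at least $1/4$. So the hardness persists under that restriction. \qed

\end{document}
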